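# A Sharp Noise Threshold for Two-Dimensional Tomography of a White Noise Image from Unknown Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive denoising methods have lowered the signal-to-noise ratio (SNR) at which the unknown directions of tomographic projections can be recovered. We determine the limit for all methods when the image is Gaussian white noise on a disk, the directions are uniform, the measurement noise is white Gaussian of known level, and the number $n$ of projections is proportional to the number of pixels per projection. The threshold is $\mathrm{SNR}=\pi/\sqrt n$. Below it, no estimator of the directions is asymptotically better than a random guess. Above it, the mean angular error can be made to vanish, up to rotation and reflection, in subexponential time. The same threshold governs the denoising of the projections at resolutions slightly coarser than $n^{-1/2}$. Any fixed angular accuracy is attained in polynomial time at $\mathrm{SNR}=c\sqrt{(\log n)/n}$, for every $c>0$. At these noise levels all principal components of the projections lie far below the spectral detection threshold.

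## 1. Introduction

Computerized tomography recovers a planar density $f$ from its Radon projections
$$R_\theta f(a)=\int_{x\cdot e_\theta=a}f,\qquad e_\theta=(\cos\theta,\sin\theta).$$
When the object moves, or when the data come from randomly oriented copies of it, the directions $\theta$ must be estimated from the projections themselves.

Basu and Bresler [3, 4] gave conditions for uniqueness and stability in this problem. Coifman, Shkolnisky, Sigworth, and Singer [6] ordered the projections with a graph Laplacian. On the Shepp–Logan phantom their method works down to 10.5 dB, and down to 2 dB after wavelet denoising. Singer and Wu [14] reached $-3$ dB by adding principal component analysis (PCA), Wiener filtering, and graph denoising. They identified the relevant regime as the one in which the number $n$ of projections and the number $p$ of pixels grow proportionally, and they derived a necessary condition for PCA-based methods to succeed. This leaves open how low the SNR can be for an arbitrary method.

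We answer this question for white noise restricted to a disk. This image has independent detail at every scale. It appears in [14, section 4.4] as an example that violates the spectral decay assumption made there.

Let $W$ be standard Gaussian white noise on the unit disk $\mathbb D$. Divide $[-1,1]$ into $p$ pixels of width $h=2/p$, and identify the corresponding step functions in $L^2[-1,1]$ isometrically with $\mathbb R^p$. The clean projection $X_\theta\in\mathbb R^p$ is defined by
$$\langle X_\theta,g\rangle=\int_{\mathbb D}g(x\cdot e_\theta)\,dW(x),\qquad g\in\mathbb R^p .$$
Thus each pixel integrates the image over a strip. We observe
$$Y_i=\sqrt\lambda\,X_i+Z_i,\qquad X_i=X_{\theta_i},\qquad i=1,\dots,n. \tag{1.1}$$
The $\theta_i$ are uniform on $[0,2\pi)$, the $Z_i$ are $N(0,I)$, and all of these are independent of one another and of $W$. Throughout, $\lambda$ is known and $p/n\to\gamma\in(0,\infty)$. As in [14], the SNR is the average signal variance per pixel divided by the noise variance, which gives $\mathrm{SNR}=\pi\lambda/2$.

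The directions can be found only up to rotation and reflection, so we use the loss
$$\operatorname{err}(\hat\theta)=\min_{\pm,\ \alpha}\ \frac1n\sum_{i=1}^n\operatorname{dist}(\pm\hat\theta_i+\alpha,\ \theta_i),$$
where dist is arc length. A random guess has loss $\pi/2+o(1)$.

**Theorem 1.1.** *Consider the model (1.1).*

*(a) If $\limsup\sqrt n\,\mathrm{SNR}<\pi$, then every sequence of estimators has $\operatorname{err}(\hat\theta)\to\pi/2$ in probability.*

*(b) If $\liminf\sqrt n\,\mathrm{SNR}\ge s>\pi$, then a randomized algorithm using $\exp\big(n^{\pi^2/(2s^2)+o(1)}\big)$ arithmetic operations achieves $\operatorname{err}(\hat\theta)\to0$ in probability.*

Part (b) follows from a tradeoff between noise and running time.

**Theorem 1.2.** *In the model (1.1), for every $\varepsilon>0$ there are constants $M_0$ and $C$ with the following property. If an integer $M$ satisfies*
$$M_0\le M\le n^{1/2-\varepsilon},\qquad n\,\mathrm{SNR}^2\log M\ge(\pi^2/2+\varepsilon)\log n,$$
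*then a randomized algorithm using at most $n^{CM}$ operations achieves $\mathbb E\operatorname{err}(\hat\theta)\le\varepsilon$. In particular, for fixed $c,\varepsilon>0$ and large $n$, this accuracy is attained in polynomial time whenever $\mathrm{SNR}\ge c\sqrt{(\log n)/n}$.*

The threshold also governs denoising. For $h\le w\le1$, split the detector into groups of consecutive pixels with lengths in $[w,3w]$, using single pixels if $w=h$. Let $P_w$ be the orthogonal projection that averages over each group. Put
$$\operatorname{mmse}(w)=\inf_{\hat X}\frac{\sum_i\mathbb E\|\hat X_i-P_wX_i\|^2}{\sum_i\mathbb E\|P_wX_i\|^2},$$
where each $\hat X_i$ may use all the data.

**Theorem 1.3.** *Consider the model (1.1).*

*(a) If $\limsup\sqrt n\,\mathrm{SNR}<\pi$, then $\operatorname{mmse}(n^{-1/2+c})\to1$ for all sufficiently small $c>0$.*

*(b) If $\liminf\sqrt n\,\mathrm{SNR}>\pi$, then $\operatorname{mmse}(n^{-1/2+c})\to0$ for all $c\in(0,1/2)$.*

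We know of no earlier sharp noise threshold for two-dimensional tomography with unknown directions. Much of the theory developed since [14] fixes the dimension and lets the noise grow. In that regime the third moment is typically needed, and $n$ must scale as $\mathrm{SNR}^{-3}$; see [1, 2] for projected and general orbit recovery models. Here the dimension grows, and the critical sample size is $\pi^2\,\mathrm{SNR}^{-2}$.

The closest high-dimensional result is that of Romanov, Bendory, and Ordentlich [13], who found a phase transition for cyclic shifts of a Gaussian signal. It occurs where alignment to a known template becomes possible, at energy of order $\log p$ per observation. Xie and Huo [17] treat exact label recovery for a fixed finite group. At our threshold the energy per observation is of order $\sqrt n$, and the obstacle is that different projections share little of it.

Hidden rings in networks are studied in [7, 11], and an all-or-nothing transition for geometric matching is proved in [16]. The ring models have conditionally independent edges and one neighborhood size. In tomography the similarities are dependent, and all angular scales between $1/n$ and $1/\sqrt n$ contribute equally.

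Several ideas in the proofs are borrowed. Lemma 3.2 is in the spirit of Radhakrishnan's entropy proof of Brégman's theorem [12]. Testing one band of scales at a time is a standard device for logarithmically correlated fields [10]. Trading signal strength against a search over small subsets appears in [8], and noise splitting appears in [5]. Comparing neighborhoods instead of single projections follows [14], and the last step uses the moment conditions underlying [3, 4].

Section 2 computes the correlations between projections. Section 3 proves the negative results. Sections 4 and 5 find small groups of nearby projections and enlarge them. Section 6 assembles the algorithm and proves the positive results, and section 7 is a discussion.

## 2. Underlying geometry

We write
$$L=\log n,\qquad \beta=n\lambda^2=(4/\pi^2)\,n\,\mathrm{SNR}^2,$$
so the threshold is $\beta=4$. Constants $c,C>0$ may change from line to line. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The covariance
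$$\Gamma_\varphi=\mathbb E\,X_{\theta+\varphi}X_\theta^T$$
is symmetric, even in $\varphi$, and independent of $\theta$. The mirror image of $X_\theta$ is $X_{\theta+\pi}$.

**Proposition 2.1.** *Let $h\le w\le 1$.*

*(a) For all $\varphi$,*
$$\|\Gamma_\varphi\|\le2,\qquad \|\Gamma_\varphi\|_F^2\le\min\Big\{4p,\frac{\pi}{|\sin\varphi|}\Big\},\qquad \|(I-P_w)\Gamma_\varphi\|_F^2\le \frac{Cw}{\sin^2\varphi}.$$

*(b) If $\pi/n\le\varphi\le1$ and $0\le\psi\le\pi$, then $0\le\langle\Gamma_\varphi,\Gamma_\psi\rangle\le\pi/\max\{\varphi,\psi\}+C$.*

*(c) If $0<\varphi\le\psi\le1$, then*
$$\langle\Gamma_\varphi,\Gamma_\psi\rangle\ge\frac\pi\psi-\frac{Ch}{\varphi\psi},\qquad \|\Gamma_\varphi-\Gamma_\psi\|_F^2\le\frac\pi\varphi-\frac\pi\psi+C.$$

*(d) Put $k_w=\operatorname{tr}(P_w\Gamma_0)$ and $\rho_w(\varphi)=\operatorname{tr}(P_w\Gamma_\varphi)/k_w$. Then $\pi/(3w)\le k_w\le\pi/w$, and for $0\le\varphi\le\pi$,*
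$$\max\{0,1-C\varphi/w\}\le\rho_w(\varphi)\le\min\{1,Cw/\varphi\}.$$

Call the directions *well spread* if, modulo $\pi$, every arc of length $\ell\ge L^2/n$ contains at most $(1+L^{-1/4})n\ell/\pi$ of them, and every arc of length $\sqrt L/n$ contains at most $20L/\log L$.

**Lemma 2.2.** *The directions are well spread with probability $1-O(n^{-5})$. Suppose they are, and let $\varphi_u\in(0,\pi/2]$ be the distances modulo $\pi$ from a given point to the directions on one side of it. Uniformly over the point and over nonincreasing $g$ with $0\le g(\varphi)\le C\min\{n,1/\varphi\}$,*
$$\sum_u g(\varphi_u)\le\frac n\pi\int_0^{\pi/2}g+o(nL).$$

Both statements are proved in Appendix A. We also use three standard facts about centered jointly Gaussian vectors; see [9] for the second.

* **(G1)** $\operatorname{Var}\langle U,AV\rangle\le2\|(\operatorname{Cov}U)^{1/2}A(\operatorname{Cov}V)^{1/2}\|_F^2$.
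* **(G2)** A polynomial $F$ of degree at most two satisfies $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$. Hence the maximum modulus of $n^{O(1)}$ such polynomials with $\|F\|_2\le1$ is $O(L)$, both in expectation and with probability $1-n^{-5}$.
* **(G3)** If $\operatorname{Cov}U\preceq\sigma^2I$, then $\|U\|$ is within $\sigma(1+x)$ of $(\mathbb E\|U\|^2)^{1/2}$ with probability at least $1-2e^{-x^2/2}$.

The constant in Theorem 1.1 has the following heuristic explanation. After sorting modulo $\pi$, the $u$th predecessor of a projection is at angle about $\pi u/n$. It supplies about $\frac12\lambda^2\|\Gamma_{\pi u/n}\|_F^2\approx\beta/(2u)$ nats of information on that projection. Predecessors beyond $u\approx\sqrt n$ repeat what is already known. The total, $(\beta/4)\log n$, must pay for choosing the next projection among $n$ candidates.

*Remark 2.3.* Let $\mathbf X$ be the $n\times p$ matrix of clean projections, and condition on well spread directions. Then $\|\mathbb E\mathbf X^T\mathbf X\|\le2n$. By Proposition 2.1(d) and Lemma 2.2, the nonnegative matrix $\mathbb E\mathbf X\mathbf X^T$ has row sums $O(nL)$. The squared norm of a centered Gaussian matrix is, with high probability, at most $C\log(n+p)$ times the larger of the norms of these two expectations [15]. So all eigenvalues of $\lambda\mathbf X^T\mathbf X/n$ are $O(\lambda L^2)$. At $\mathrm{SNR}=O(\sqrt{L/n})$ they tend to zero, whereas the PCA criterion of [14] requires eigenvalues of order one.

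## 3. Below the threshold

Data with a smaller $\lambda$ can be simulated by adding noise and rescaling. For the negative results we may therefore assume that $\beta\in(7/2,4)$ is fixed, provided we allow randomized estimators. Put $\eta=(1-\beta/4)/4$. Divide the circle into $2\lfloor n^\eta\rfloor$ equal arcs, and let $\Lambda_i$ be the arc containing $\theta_i$. Let $q$ be the density of $N(0,\Sigma)$, where $\Sigma=I+\lambda\Gamma_0$, and let $Q=q^{\otimes n}$.

**Proposition 3.1.** *There is $c>0$ such that $\mathbb E\,\mathrm{KL}(P_{Y|\Lambda}\,\|\,Q)=O(n^{1-c})$.*

### 3.1. Shuffled sequences

Let $V_1,\dots,V_n$ be nondegenerate jointly Gaussian vectors, and partition $\{1,\dots,n\}$ into intervals. Let $\tilde V$ be obtained by an independent uniform permutation within each interval. Let $\mathcal I_t$ be the set of $j\ge t$ in the interval of $t$. Write $p_{j|t}$ for the conditional density of $V_j$ given $V_{<t}$, and put $\bar p_t=|\mathcal I_t|^{-1}\sum_{j\in\mathcal I_t}p_{j|t}$.

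**Lemma 3.2.**
$$\mathrm{KL}(P_{\tilde V}\|Q)\le\sum_{t=1}^n\mathbb E\log\frac{\bar p_t(V_t)}{q(V_t)}. \tag{3.1}$$

*Proof.* Write $\tilde V_{\sigma(t)}=V_t$. Since $Q$ is exchangeable,
$$\mathrm{KL}(P_{\tilde V}\|Q)+I(\sigma;\tilde V)=\mathrm{KL}(P_V\|Q)=\sum_t\mathbb E\log\frac{p_{t|t}(V_t)}{q(V_t)}.$$
The pair $(\tilde V,\sigma_{<t})$ determines $V_{<t}$ and the set $\sigma(\mathcal I_t)$. Guess that $\sigma(t)=k$ with probability proportional to $g(\tilde V_k)$ on this set, where $g=p_{t|t}/\bar p_t$. Conditional entropy is at most the logarithmic loss of any guess, so
$$H(\sigma(t)\mid\tilde V,\sigma_{<t})\le-\mathbb E\log g(V_t)+\mathbb E\log\sum_{j\in\mathcal I_t}g(V_j).$$
Given $V_{<t}$, the last sum has mean exactly $|\mathcal I_t|$. Jensen's inequality and $H(\sigma)=\sum_t\log|\mathcal I_t|$ now give $I(\sigma;\tilde V)\ge\sum_t\mathbb E\log g(V_t)$. Subtracting proves (3.1). ∎

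We apply the lemma conditionally on $\Lambda$ and on the sorted list of directions modulo $\pi$. By convexity, this extra conditioning can only increase the divergence in Proposition 3.1. Mirror the projections whose directions lie in $[\pi,2\pi)$, which preserves $Q$.

Relabel the sorted directions as $0\le\theta_1<\dots<\theta_n<\pi$, and let $V_t=\sqrt\lambda X_{\theta_t}+Z_t$. Up to a known relabeling the data are distributed as $\tilde V$, with one interval for each arc of $[0,\pi)$.

### 3.2. Linear prediction

Suppose the directions are well spread, and fix $t$ with $\theta_t$ outside the last arc of $[0,\pi)$. Put $w_*=n^{-1/2}$. For $j\in\mathcal I_t$ define
$$\mu_j=\mathbb E[V_j\mid V_{<t}],\qquad \Delta_j=\theta_j-\theta_t,\qquad w_j=\min\{w_*,\max\{\Delta_j,h\}\},$$
$$a_j=\mathbb E\langle\mu_j,\mu_t\rangle-\tfrac12\mathbb E\|\mu_j\|^2 .$$

**Lemma 3.3.** *The following hold uniformly.*

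*(a) $\mathbb E\|\mu_j\|^2\le\beta L/2+o(L)$.*

*(b) $a_j\le(\beta/2)\log(w_*/w_j)+o(L)$.*

*(c) $\mathcal I_t$ splits into $O(L)$ classes, within each of which $\mathbb E\|\mu_j-\mu_k\|^2=o(L)$.*

*(d) If $\Delta_j\ge n^{-1/8}$, then $\mathbb E\|\mu_j\|^2=O(n^{-1/8})$.*

*Proof.* Write $\varphi_u=\theta_j-\theta_u$ for $u<t$. We have $\operatorname{Cov}\mu_j\preceq\lambda\Gamma_0\preceq2\lambda I$ and $\operatorname{Cov}V_{<t}\succeq I$. With the Gaussian regression formula, these give, for every matrix $B$,
$$\mathbb E\|P_w\mu_j\|^2\le\frac{4\lambda}w,\qquad \mathbb E\|B\mu_j\|^2\le\lambda^2\sum_{u<t}\|B\Gamma_{\varphi_u}\|_F^2. \tag{3.2}$$
The second bound also holds for $\mu_j-\mu_k$, with the corresponding differences of the matrices $\Gamma$. The first shows that $P_{w_*}\mu_j$ has mean square $O(1)$.

Since $\theta_j$ is outside the last arc, the terms with $\varphi_u>\pi/2$ have $\sin\varphi_u\ge cn^{-1/8}$. If $B$ has a right factor $I-P_w$ with $w\le w_*$, and its other factor has norm at most one, these terms contribute $O(n^{-1/4})$ in total. We omit them in proving (a)–(c).

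For $h\le w\le w_*$, take $B=P_w(I-P_{w_*})$. The summand in (3.2) is at most $\min\{8/w,\ \pi/\sin\varphi_u,\ Cw_*/\varphi_u^2\}$. The integral of this function is at most $\pi\log(w_*/w)+O(1)$. Lemma 2.2 and the triangle inequality give
$$\mathbb E\|P_w\mu_j\|^2\le\beta\log(w_*/w)+o(L). \tag{3.3}$$
The case $w=h$ is (a).

Let $g_w(\varphi)=\min\{1/w,w/\varphi^2\}$, whose integral is at most 2. If $w_j>h$, then $\varphi_u\ge w_j$, and the choice $B=I-P_{w_j}$ gives summands at most $Cg_{w_j}(\varphi_u)$. Hence
$$\mathbb E\|(I-P_{w_j})\mu_j\|^2=o(L). \tag{3.4}$$
This is trivial if $w_j=h$. Now (b) follows from (a), (3.3), (3.4), and
$$\langle\mu_j,\mu_t\rangle-\tfrac12\|\mu_j\|^2\le\tfrac12\|P_{w_j}\mu_t\|^2+\|(I-P_{w_j})\mu_j\|\,\|\mu_t\|.$$

For (c), put all $j$ with $\Delta_j>w_*$ in one class. They have $\mathbb E\|\mu_j\|^2=o(L)$ by (3.4). Group the other indices by the dyadic scale of $w_j$. For $j<k$ in one group, $\theta_k-\theta_j\le2w_j$. Apply (3.2) to $\mu_j-\mu_k$ with $B=I-P_{w_*}$. The summand is at most $C(g_{w_j}+g_{w_*})(\varphi_u)$. This follows from Proposition 2.1(a),(c) when $\varphi_u\le w_*$, and from the last bound in Proposition 2.1(a) otherwise. Lemma 2.2 gives (c).

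In case (d), all terms have $\sin\varphi_u\ge cn^{-1/8}$. The two bounds in (3.2) give $\mathbb E\|\mu_j\|^2\le4\lambda/w+Cwn^{1/4}$. Take $w=n^{-3/8}$. ∎

### 3.3. Proof of Proposition 3.1

Revealing $W$ and all the directions bounds the conditional divergence by $\frac n2\log\det\Sigma=O(n^{3/2})$. So we may ignore directions that are not well spread.

Since $\mathrm{KL}(p_{t|t}\|\bar p_t)\ge0$, every term of (3.1) is at most
$$\mathbb E\log\frac{p_{t|t}(V_t)}{q(V_t)}\le\tfrac12\mathbb E\|\mu_t\|^2\le\frac{\lambda^2}2\sum_{u<t}\|\Gamma_{\theta_t-\theta_u}\|_F^2=O(L).$$
Use this bound when $\theta_t$ lies in the last arc or $|\mathcal I_t|<n^{1-2\eta}$. There are $O(n^{1-\eta})$ such indices. It remains to bound each other term by $O(n^{-c})$.

The density $p_{j|t}$ is that of $N(\mu_j,\Sigma_j)$, where $\Sigma_j=\Sigma-\operatorname{Cov}\mu_j$ lies between $I$ and $(1+2\lambda)I$. The innovation $\zeta=V_t-\mu_t$ is independent of $V_{<t}$. Put $G_j=\langle\mu_j,\zeta\rangle$. We claim that
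$$\log\frac{p_{j|t}(V_t)}{q(V_t)}=a_j+G_j+e_j,\qquad\|e_j\|_2=O(\sqrt{\lambda L}). \tag{3.5}$$
Indeed, the left side is
$$\tfrac12\log\det(\Sigma\Sigma_j^{-1})-\tfrac12V_t^T(\Sigma_j^{-1}-\Sigma^{-1})V_t+\mu_j^T\Sigma_j^{-1}V_t-\tfrac12\mu_j^T\Sigma_j^{-1}\mu_j .$$
Since $V_t\sim N(0,\Sigma)$, the sum of the first two terms has mean and variance $O(\|\operatorname{Cov}\mu_j\|_F^2)=O(\lambda L)$. Replacing $\Sigma_j^{-1}$ by $I$ in the last two costs $O(\lambda L)$ in $L^2$. Finally, $\langle\mu_j,\mu_t\rangle$ and $\|\mu_j\|^2$ have variance $O(\lambda L)$ by (G1). This proves (3.5).

Call $j$ *near* if $\Delta_j<n^{-1/8}$, and *far* otherwise. For far $j$, the whole of (3.5) has $L^2$ norm $O(n^{-1/16}\sqrt L)$. For near $j$, sum Lemma 3.3(b) over dyadic scales $w\in[h,w_*]$:
$$\sum_{j\text{ near}}e^{a_j}\le n^{o(1)}\Big(n^{7/8}+\sum_w nw\,(w_*/w)^{\beta/2}\Big)\le n^{\beta/4+o(1)}\le n^{-\eta}|\mathcal I_t|.$$
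Put $G^*=\max_{j\text{ near}}G_j$. By (G2),
$$\mathbb E\log\frac{\bar p_t(V_t)}{q(V_t)}\le O(n^{-1/17})+\mathbb E\log(1+n^{-\eta}e^{G^*}). \tag{3.6}$$

If $\mu$ is $\mu_j$ or $\mu_j-\mu_k$, and $0\le x\le\sqrt L$, then
$$\mathbb Ee^{x\langle\mu,\zeta\rangle}\le\mathbb Ee^{x^2\|\mu\|^2}\le e^{2x^2\mathbb E\|\mu\|^2},$$
because $\operatorname{Cov}\zeta\preceq2I$ and $\operatorname{Cov}\mu\preceq8\lambda I$.

Choose a representative of each class in Lemma 3.3(c). Then $G^*\le G'+G''$, where $G'$ is the largest $G_j$ among the representatives and $G''$ is the largest increment from a representative to a member of its class. For fixed $\kappa\in(0,1)$, Lemma 3.3(a) gives $\mathbb Ee^{2\kappa G'}\le CLn^{16\kappa^2}$. Let $v\ge1$, with $v=o(L)$, bound the mean squares in Lemma 3.3(c), and take $x=\sqrt{L/v}$. Jensen's inequality gives
$$\mathbb Ee^{2\kappa G''}\le(ne^{2x^2v})^{2\kappa/x}=n^{o(1)}.$$
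By the Cauchy–Schwarz inequality, $\mathbb Ee^{\kappa G^*}\le n^{8\kappa^2+o(1)}$. Now use $\log(1+y)\le y^\kappa/\kappa$ with $\kappa=\eta/16$. The last term of (3.6) is at most $n^{-\eta^2/32+o(1)}$. ∎

### 3.4. Directions and Wiener filtering

*Proof of Theorem 1.1(a).* Replacing each $\theta_i$ by the midpoint of $\Lambda_i$ changes the loss by $o(1)$. Let $E$ be the event that this modified loss is at most $\pi/2-\varepsilon$. Under $P_\Lambda\otimes Q$, the estimator is independent of $\Lambda$. Hoeffding's inequality and a finite net of rotations and reflections then bound the probability of $E$ by $C_\varepsilon e^{-c_\varepsilon n}$. By Proposition 3.1 and data processing, its true probability is at most
$$\frac{O(n^{1-c})+\log2}{c_\varepsilon n-\log C_\varepsilon}\to0.\qquad∎$$

*Proof of Theorem 1.3(a).* Fix $t\in(0,1)$ with $\beta/(1-t)^2<4$. Write $U=\sqrt\lambda(X_1,\dots,X_n)$ and
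$$Y'=U+\sqrt{1-t}\,Z',\qquad Y=Y'+\sqrt t\,Z''.$$
Compare this with the Gaussian model in which the $U_i$ are independent $N(0,\lambda\Gamma_0)$. Apply Proposition 3.1 to $Y'/\sqrt{1-t}$. By convexity and the chain rule, the two conditional laws of $Y'$ given $Y$ have expected divergence $O(n^{1-c})$.

The Gaussian conditional law has covariance at most $tI$. So the squared distance between the two conditional means is at most $2t$ times the divergence. In both models, $\mathbb E[Y'|Y]=(1-t)Y+t\,\mathbb E[U|Y]$. Therefore
$$\sum_i\mathbb E\big\|\mathbb E[U_i\mid Y]-\lambda\Gamma_0\Sigma^{-1}Y_i\big\|^2=O(n^{1-c}). \tag{3.7}$$
Thus the optimal joint denoiser is close to the linear Wiener filter applied to each projection separately.

We have $\mathbb E\|P_w\lambda\Gamma_0\Sigma^{-1}Y_i\|^2\le8\lambda^2/w$ and $\mathbb E\|P_wU_i\|^2=\lambda k_w$. With (3.7), these give
$$1-\operatorname{mmse}(w)=O(\lambda+wn^{1/2-c}),$$
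which tends to zero for $w\le n^{-1/2+c/2}$. ∎

## 4. Chains of projections

In this section and the next, fix $\varepsilon_0>0$, $\tau\in(0,1/20]$, and $\xi\in(0,1/100]$. Limits are taken along any sequence with
$$M\to\infty,\qquad M\le n^{1/2-\varepsilon_0},\qquad\beta\log M=(2+\varepsilon_0)L. \tag{4.1}$$
Then $\beta\ge4$, $\beta=o(L)$, and $\lambda M=O(n^{-\varepsilon_0}\sqrt L)$.

A *signed index* is an index together with a choice of whether to mirror its projection. Mirroring adds $\pi$ to the direction. For signed indices put $d(j,k)=(n/\pi)\operatorname{dist}(\theta_j,\theta_k)$. A *block* is a set of at least $M^{1-\tau/2}$ signed indices. It is *pure* if a fraction at least $1-\xi$ of its members are pairwise within $d$-distance $4M$.

**Proposition 4.1.** *Under (4.1), one can compute in $n^{O(M)}$ operations a family of blocks that uses each index at most once. With probability $1-o(1)$, all but $\xi n$ indices belong to pure blocks.*

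### 4.1. The test

Put $\eta_0=\min\{\varepsilon_0/5,\ \tau^2/40000\}$. Choose a fixed integer $J$ so large that $\delta=1/J$ satisfies
$$(1+\varepsilon_0/3)(1-3\delta)^2\ge1+\varepsilon_0/4,\qquad \delta_1:=6\delta/\eta_0\le\xi^4/9 .$$
In particular, $\delta\le\eta_0$. For $b=1,\dots,J$, let $U_b$ be the set of integers in $(M^{(b-1)\delta},M^{b\delta}]$. Put
$$H_b=\sum_{u\in U_b}\frac1u=\delta\log M+O(1),\qquad v=\beta\delta\log M=(2+\varepsilon_0)\delta L.$$

A *chain* is a sequence $c_1,\dots,c_T$ of $T=JM$ signed indices with distinct underlying indices. For $t>M$, form the templates
$$\nu_{t,b}=\lambda\sum_{u\in U_b}\Gamma_{\pi u/n}Y_{c_{t-u}}.$$
Step $t$ *passes* if $\langle\nu_{t,b},Y_{c_t}\rangle\ge(1-\delta)v$ for every $b$. The chain is *admissible* if at most $\delta T$ of the steps $t>M$ fail.

**Lemma 4.2.** *Given any directions, with probability $1-o(1)$ the following hold uniformly over all chains and all $t,b,b'$:*
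$$\langle\nu_{t,b},\nu_{t,b'}\rangle=v\,1_{b=b'}+o(L), \tag{4.2}$$
$$\langle\nu_{t,b},\sqrt\lambda X_{c_t}\rangle=\lambda^2\sum_{u\in U_b}\langle\Gamma_{\pi u/n},\Gamma_{\theta_{c_t}-\theta_{c_{t-u}}}\rangle+o(1). \tag{4.3}$$

*Proof.* By Proposition 2.1(b),(c), the noise part of $\nu_{t,b}$ has mean square $\lambda^2\sum_{u\in U_b}\|\Gamma_{\pi u/n}\|_F^2=v+O(\beta)$. The noise parts of different bands are independent. The signal part has mean square at most
$$2\lambda^3\Big(\sum_{u\le M}\|\Gamma_{\pi u/n}\|_F\Big)^2=O(\beta\lambda M)=o(1).$$
Each vector $\nu_{t,b}$, and each sum $\nu_{t,b}+\nu_{t,b'}$ with $b\ne b'$, has covariance at most $(4\lambda^2M+8\lambda^3M^2)I$. There are at most $J^2(2n)^M$ such vectors. By (G3), all their norms are within $O(\lambda M\sqrt L)=O(Ln^{-\varepsilon_0})$ of their root mean squares. Polarization gives (4.2).

The sum in (4.3) is the mean of the left side. By (G1) and (G2), all the variables $\langle\Gamma_{\pi u/n}Y_j,X_k\rangle$ are within $CL\sqrt{n/u}$ of their means. The total error is $O(L\sqrt{\lambda^3nM})=o(1)$. ∎

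Fix deterministic error bounds for which the lemma holds, and call step $t$ *typical* if (4.2) and (4.3) hold with these bounds. Typicality of step $t$ does not involve $Z_{c_t}$.

### 4.2. Admissible chains are mostly correct

Give each integer $u\in(M^{1-\tau/8},M]$ a probability proportional to $1/u$. Call a step $t>M$ *faithful* if the set of $u$ with $d(c_t,c_{t-u})\le2u$ has probability at least $2/3$.

**Lemma 4.3.** *With probability $1-o(1)$, every admissible chain has at least $(1-\delta_1)T$ faithful steps.*

*Proof.* Condition on well spread directions. For a step $t$ define
$$r_b=\frac1{H_b}\sum_{u\in U_b}\frac1{\max\{u,d(c_t,c_{t-u})\}}\in[0,1],\qquad x_b=(1-2\delta-r_b)_+ .$$
By Proposition 2.1(b), the right side of (4.3) is at most $vr_b+o(L)$. So a typical step can pass only if $\langle\nu_{t,b},Z_{c_t}\rangle\ge vx_b$ whenever $x_b>0$. Multiply these inequalities by $x_b$, sum, and use (4.2). Conditionally on $W$ and on the earlier noise vectors in the chain,
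$$\mathbb P(\text{step }t\text{ is typical and passes})\le n^{-F},\qquad F=(1+\varepsilon_0/3)\,\delta\sum_bx_b^2. \tag{4.4}$$
The exponent $F$ depends only on the directions in the chain.

Fix the predecessors and vary $c_t$. Let $b$ be the first band with $r_b\ge\delta$, and put $b=J+1$ if there is none. Then
$$F\ge(1+\varepsilon_0/4)(b-1)\delta.$$
The choices with $b=J+1$ contribute at most $2n^{-\varepsilon_0/4}$ to $\sum_{c_t}n^{-F}$.

If $b\le J$, then $c_t$ is within $d$-distance $2M^{b\delta}/\delta$ of a fraction at least $\delta/2$ of the predecessors in band $b$, weighted by $1/u$. By double counting, there are at most
$$C\delta^{-1}(M^{b\delta}/\delta+L^2)\le n^{b\delta/2}$$
such choices. Each has $n^{-F}\le n^{-(b-1)\delta/2}n^{-F/2}$.

If the step is not faithful, then $\delta\sum_b(1-r_b)\ge\tau/48-o(1)$. Thus $\delta\sum_bx_b\ge\tau/100$, and $F\ge\tau^2/10^4\ge4\eta_0$ by the Cauchy–Schwarz inequality. For large $n$ we obtain
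$$\sum_{c_t}n^{-F}\le n^\delta,\qquad\sum_{c_t:\ t\text{ not faithful}}n^{-F}\le Jn^{\delta/2-2\eta_0}+2n^{-\varepsilon_0/4}\le n^{-\eta_0}. \tag{4.5}$$

Classify each position of an admissible chain as initial or failed, as passed and faithful, or as passed and not faithful. There are at most $3^T$ patterns, and at most $2\delta T$ positions of the first kind. Multiply the conditional bounds (4.4), and sum over $c_T,c_{T-1},\dots$ using (4.5). The expected number of admissible chains with all steps typical and at least $4\delta T/\eta_0$ positions of the third kind is at most
$$3^T(2n)^{2\delta T}n^{\delta T}n^{-4\delta T}=o(1).$$
Lemma 4.2 and $2\delta+4\delta/\eta_0\le\delta_1$ complete the proof. ∎

### 4.3. Proof of Proposition 4.1

We first check that there are enough admissible chains. Sort the $n$ signed directions in $[0,\pi)$ and cut them into runs of length $T$. For a step in such a run, $d(c_t,c_{t-u})/n$ has the $\mathrm{Beta}(u,n+1-u)$ law, so $\mathbb E|d(c_t,c_{t-u})-u|=O(\sqrt u)$.

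Hence the $u$ with $|d(c_t,c_{t-u})-u|>\delta u/4$ have expected total weight $\sum1/u=O(1)=o(\log M)$. Their terms in (4.3) are nonnegative. By Proposition 2.1(c), each remaining term is at least
$$\frac{\beta}{(1+\delta/4)u}-\frac{C\beta}{u^2}.$$
So with probability $1-o(1)$, (4.3) is at least $(1-\delta/2)v$ for all $b$. On typical steps the noise in the test has variance $O(L)$. Each step therefore passes with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ all but $o(n)$ indices lie in admissible runs.

Now enumerate all chains. Accept an admissible chain if at least $\sqrt{\delta_1}\,T$ of its indices do not occur in previously accepted chains. Cut each accepted chain into segments of length $D=\lceil M^{1-\tau/4}\rceil$, the last possibly shorter. The new members of a segment, with their signs, form a block if there are at least $M^{1-\tau/2}$ of them.

Two faithful steps $t,t'$ in one segment satisfy $d(c_t,c_{t'})\le4M$. Indeed, the laws of $t-u$ and $t'-u$ differ by $O(D/M^{1-\tau/8})=o(1)$ in total variation. So some predecessor is within distance $2M$ of both.

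At most $n/(\sqrt{\delta_1}\,T)$ chains are accepted. There are three ways for an index to miss the pure blocks.

* It occurs in no accepted chain. At the end, every admissible run has fewer than $\sqrt{\delta_1}\,T$ such indices, so there are at most $\sqrt{\delta_1}\,n+o(n)$ in all.
* Its segment has too few new members. This affects $O(nM^{1-\tau/2}/D)=o(n)$ indices.
* Its block is not pure. By Lemma 4.3, the accepted chains have at most $\sqrt{\delta_1}\,n$ positions that are not faithful. So this affects at most $\sqrt{\delta_1}\,n/\xi$ indices.

Since $\sqrt{\delta_1}\le\xi^2/3$, the total is less than $\xi n$. ∎

## 5. Graph denoising

The blocks are too small for averaging to remove the noise. We enlarge them by repeatedly comparing their neighborhoods.

We assume access to additional copies $\sqrt{\alpha\lambda}\,X_i+Z_i'$ of the data with independent noise, and call $\alpha$ the *share* of a copy. Section 6 shows how to produce them. Let $A$ be a set of signed indices with distinct underlying indices, chosen before a copy is used. Averaging and rescaling that copy gives
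$$\hat X_A=\frac1{|A|}\sum_{j\in A}X_j+N\Big(0,\frac I{\alpha\lambda|A|}\Big).$$

Let $m_0=M^{1+\tau/2}$ and $m_{r+1}=m_r^{1+\tau}$. Stop at the first $R$ with $m_R\ge n^{1/2+2\tau}$. Then $m_R\le n^{1/2+3\tau}$, $R=O(\log L)$, and $\sum_rm_r^{-\tau}=o(1)$. In round $r$, put $w_r=m_r/n$, take two new copies of share $m_r^{-\tau}$, and define
$$S_r(A,B)=\langle P_{w_r}\hat X_A,P_{w_r}\hat X'_B\rangle/k_{w_r}.$$

**Lemma 5.1.** *Suppose that round $r$ compares at most $n$ previously chosen sets, each of size at least $m_r^{1-2\tau}$. With probability $1-o(1)$, uniformly over the rounds and the sets,*
$$S_r(A,B)=\frac1{|A||B|}\sum_{j\in A,\ k\in B}\rho_{w_r}(\operatorname{dist}(\theta_j,\theta_k))+o(1).$$

*Proof.* Drop the subscript $r$. By (G1) and (G2), for all pairs of signed indices,
$$\langle P_wX_j,P_wX_k\rangle/k_w=\rho_w(\operatorname{dist}(\theta_j,\theta_k))+O(L\sqrt w). \tag{5.1}$$
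This handles the product of the two signal parts, and bounds their squared norms by $C/w$.

The noise variance per coordinate is at most $\sigma^2=1/(\lambda m^{1-3\tau})$. After division by $k_w$, the two products of signal and noise are
$$O(\sigma\sqrt{Lw})=O\big(\sqrt{Lm^{3\tau}/(n\lambda)}\big)=o(1).$$
The two noise vectors are independent and have dimension of order $1/w\gg L$. Their product contributes
$$O(\sigma^2\sqrt{Lw})=O\big(m^{3\tau-1/2}\sqrt{L/\beta}\big)=o(1),$$
since $L/\beta\le\log M\le\log m$. Each bound fails with probability $O(n^{-5})$, so a union bound applies. ∎

In round 0, keep the blocks with $S_0(A,A)\ge1-3\xi$, and put $N_0(A)=A$. In round $r+1$, let $N_{r+1}(A)$ be the union of the surviving blocks $B$ with
$$S_{r+1}(N_r(A),N_r(B))\ge1/2.$$
Then discard $A$ if $|N_{r+1}(A)|<m_{r+1}^{1-\tau}$. The size condition of Lemma 5.1 holds in every round.

Finally, take one more copy of share $m_R^{-\tau}$. For $i$ in a surviving block $A$, let $\hat X_i=\hat X_{N_R(A)}$, mirrored back if $i$ was mirrored. Put $\hat X_i=0$ for the other indices.

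**Proposition 5.2.** *For $i$ in a surviving block, $\hat X_i$ is an average of clean projections $X_j$ over signed indices, plus conditionally Gaussian noise of covariance at most $n^{-\tau/2}I$. With probability $1-o(1)$, all but $10\xi n$ indices $i$ are* located*, meaning that they lie in a surviving block and that a fraction at least $1-8\xi$ of the averaged directions are within $Cn^{-1/2+3\tau}$ of $\theta_i$.*

*Proof.* The noise bound follows from $\lambda m_R^{1-2\tau}\ge n^{\tau-4\tau^2}$. For the rest, assume the conclusions of Proposition 4.1 and Lemma 5.1.

By Proposition 2.1(d), a pure block has $S_0(A,A)\ge(1-\xi)^2-o(1)$, so it is kept. Conversely, in any kept block the average of $1-\rho_{w_0}$ over pairs is at most $4\xi$. Hence some member has $\rho_{w_0}\ge1/2$ with a fraction at least $1-8\xi$ of the block. Call its direction the *center* $z_A$. That fraction of the block lies within $C_1w_0$ of $z_A$.

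We show by induction that $N_r(A)$ is a union of kept blocks whose centers are within $C_2w_r$ of $z_A$. If this holds for $r$, then a fraction at least $1-8\xi$ of $N_r(A)$ lies within $(C_1+C_2)w_r=o(w_{r+1})$ of $z_A$. Since $\xi\le1/100$, Proposition 2.1(d) and Lemma 5.1 give absolute constants $c_1,C_2$ such that
$$S_{r+1}(N_r(A),N_r(B))\ \begin{cases}\ge1/2&\text{if }\operatorname{dist}(z_A,z_B)\le c_1w_{r+1},\\ <1/2&\text{if }\operatorname{dist}(z_A,z_B)>C_2w_{r+1}.\end{cases}$$
The second line completes the induction.

To count the discarded indices, cover the circle by $O(1/w_{r+1})$ arcs of length $c_1w_{r+1}$. Suppose an arc contains the center of a block discarded in round $r+1$. By the first line, the blocks centered there that entered the round have fewer than $m_{r+1}^{1-\tau}$ members in total. So the round loses $O(nm_{r+1}^{-\tau})$ indices, and all rounds together lose $o(n)$.

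Every member of a surviving block within $C_1w_0$ of its center is located. At most $(\xi+8\xi+o(1))n$ indices remain. ∎

## 6. Algorithm

Assume the hypotheses of Theorem 1.2 and put $\varepsilon_0=\varepsilon/5$. The input then has $\beta\log M\ge(2+2\varepsilon_0)L$.

**Step 1: Noise splitting.** Append independent standard Gaussian vectors to each $Y_i$, and apply an orthogonal matrix with first column $(\sqrt{\omega_k})_k$, where $\sum_k\omega_k=1$. This yields copies with signal strengths $\omega_k\lambda$ and independent noise. Produce one main copy satisfying (4.1), and from now on let $\lambda$ denote its signal strength. Also produce the copies used in section 5 and one copy of share $n^{-1/4}$. These have total share $o(1)$, so there is enough signal for large $M$.

**Step 2: Chains.** Compute the blocks of Proposition 4.1 from the main copy.

**Step 3: Graph denoising.** Compute the vectors $\hat X_i$ of Proposition 5.2.

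**Step 4: Directions.** Let $f_k(\theta)=\int_{\mathbb D}(x\cdot e_\theta)^k\,dW$. After a rotation and possibly a reflection,
$$f_1=A_1\cos\theta,\qquad f_2=A_2+A_3\cos2\theta+A_4\sin2\theta,\qquad A_1,A_4>0.$$
The inequalities hold almost surely, because the harmonics of orders one and two have independent isotropic Gaussian coefficients. With a bar denoting the average over the circle,
$$A_1^2=2\overline{f_1^2},\quad A_2=\overline{f_2},\quad A_3=\frac{4\,\overline{f_1^2(f_2-A_2)}}{A_1^2},\quad A_4^2=2\overline{(f_2-A_2)^2}-A_3^2, \tag{6.1}$$
$$\cos\theta=\frac{f_1}{A_1},\qquad\sin\theta=\frac{f_2-A_2-A_3(2\cos^2\theta-1)}{2A_4\cos\theta}. \tag{6.2}$$
In these formulas, replace $f_k(\theta_i)$ by $\hat f_{k,i}=\int a^k\hat X_i(a)\,da$, and replace circle averages by averages over $i$. Let $\hat\theta_i$ be the argument of the vector given by (6.2). Assign an arbitrary value where a formula is undefined.

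The curve $(f_1,f_2)$ has a self-intersection of the kind described in [14, section 4.5]. It affects only directions with $\cos\theta$ near zero.

**Step 5: Reconstruction (optional).** With the remaining copy $Y'$, of share $\alpha=n^{-1/4}$, estimate the $l$th Fourier coefficient of $f_k$ by
$$\frac1{n\sqrt{\alpha\lambda}}\sum_j e^{-\mathrm il\hat\theta_j}\int a^kY_j'(a)\,da .$$

*Proof of Theorem 1.2.* Take $\tau=1/20$. Step 2 costs $n^{O(M)}$ operations, and the other steps take polynomial time.

Consider any sequence of instances with $M\to\infty$. Choose $K$ so that, with probability at least $1-\varepsilon/10$, we have $A_1,A_4\ge1/K$ and $\sup|f_1|,\sup|f_2|\le K$. Work on this event.

With high probability, pixelization changes each $f_k(\theta_j)$, $k=1,2$, by $O(\sqrt L/p)$. Proposition 5.2 therefore gives $|\hat f_{k,i}|\le K+o(1)$ for all $i$, and
$$|\hat f_{k,i}-f_k(\theta_i)|\le16K\xi+o(1)$$
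for located $i$. By the law of large numbers, the estimates from (6.1) have error $O_K(\xi)+o(1)$ when $\xi$ is small.

The formulas (6.2) are uniformly Lipschitz near the true values on $\{|\cos\theta|\ge\varepsilon/100\}$. The complement of this set contains a fraction at most $\varepsilon/100+o(1)$ of the directions. Hence $\limsup\mathbb E\operatorname{err}(\hat\theta)\le\varepsilon/2$, provided $\xi$ is small enough in terms of $\varepsilon$.

If no $M_0$ had the stated property, there would be a sequence of instances with $M\to\infty$ and expected loss above $\varepsilon$. This is a contradiction. The last assertion of the theorem follows by taking $M$ to be a large constant. ∎

*Proof of Theorem 1.1(b).* For $\pi^2/(2s^2)<a<1/2$, Theorem 1.2 applies with $M=\lceil n^a\rceil$ for every small $\varepsilon$ and all large $n$. Let $a$ decrease to $\pi^2/(2s^2)$ and $\varepsilon$ decrease to zero, both sufficiently slowly. ∎

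*Proof of Theorem 1.3(b).* Take $M=\lceil n^a\rceil$ with $a<1/2$ close enough to $1/2$. Let $w=n^{-1/2+c}$, and choose $\tau<c/3$. By (5.1) and Proposition 2.1(d), with probability $1-o(1)$ all signed indices have $\|P_wX_j\|^2=(1+o(1))k_w$. On the same event, $\|P_w(X_i-X_j)\|^2=o(k_w)$ whenever the two directions are within $Cn^{-1/2+3\tau}$. Proposition 5.2 gives
$$\|P_w(\hat X_i-X_i)\|\le(16\xi+o(1))\sqrt{k_w}$$
for all located $i$.

Use the estimate $P_w\hat X_i$, replaced by zero if its norm exceeds $2\sqrt{k_w}$. Since $\mathbb E\|P_wX_i\|^4\le3k_w^2$, the exceptional events contribute $o(1)$ to the relative error. Thus $\limsup\operatorname{mmse}(w)\le C\xi$, and $\xi$ is arbitrary. ∎

For fixed $k$ and $l$, the noise in Step 5 has variance $O(1/(n\alpha\lambda))=o(1)$. When $\operatorname{err}(\hat\theta)\to0$, the law of large numbers shows that these estimates are consistent, up to one common rotation or reflection. The functions $(x\cdot e_\theta)^k$ span the polynomials. So above the threshold the polynomial approximation of the image of any fixed degree is also recovered.

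## 7. Summary and discussion

For a white noise image in the proportional regime, recovery of the directions changes from impossible to asymptotically exact at $\mathrm{SNR}=\pi/\sqrt n$. The value does not depend on $\gamma$. It comes from the fact that two projections at angle $\varphi$ share information proportional to $1/\varphi$. At the threshold any single pair carries only a bounded amount of information. The $\log n$ needed to identify a neighbor is collected over many angular scales.

The results have several limits. They concern one image model with centered projections, and they do not predict the threshold for the Shepp–Logan phantom. The algorithm is designed for the proof, and its constants are too large for practical use. Above the threshold we recover the individual projections at resolution $n^{-1/2+c}$, but we prove recovery of the assembled image only at fixed resolution. Below the threshold we do not rule out the estimation of a few coarse features of the image.

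Two questions remain open. The first is the behavior when $\sqrt n\,\mathrm{SNR}\to\pi$. The second is whether the factor $\sqrt{\log n}$ between the threshold and our polynomial-time guarantee can be removed.

## Appendix A

### Proof of Proposition 2.1

Define $K_\varphi$ on $L^2[-1,1]$ by
$$\langle K_\varphi g,g'\rangle=\int_{\mathbb D}g(x\cdot e_0)\,g'(x\cdot e_\varphi)\,dx.$$
Regard $P_w$ as an averaging operator on $L^2[-1,1]$. Then $\Gamma_\varphi=P_hK_\varphi P_h$. Chords have length at most 2, so $\|K_\varphi\|\le2$ and $\|\Gamma_\varphi\|_F^2\le4p$.

For $0<\varphi<\pi$, a change of variables shows that $K_\varphi$ has kernel $1_{E_\varphi}/\sin\varphi$. Here $E_\varphi$ is the ellipse with semiaxes $\sqrt2\cos(\varphi/2)$ along the diagonal and $\sqrt2\sin(\varphi/2)$ along the antidiagonal. Its area is $\pi\sin\varphi$, so $\|K_\varphi\|_F^2=\pi/\sin\varphi$.

The map $K\mapsto P_wKP_w$ is the orthogonal projection that averages the kernel over grid rectangles. It changes the kernel only on rectangles meeting $\partial E_\varphi$, whose total area is $O(w)$. Hence
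$$\|K_\varphi-P_wK_\varphi P_w\|_F^2\le Cw/\sin^2\varphi. \tag{A.1}$$
Since $P_w$ commutes with $P_h$, this proves (a).

For (b), write $\Gamma_\varphi(a,b)$ for the kernel of $\Gamma_\varphi$. It takes values in $[0,1/\sin\varphi]$, and
$$\langle\Gamma_\varphi,\Gamma_\psi\rangle=\int_{\mathbb D}\Gamma_\varphi(x\cdot e_0,x\cdot e_\psi)\,dx.$$
This lies in $[0,\pi/\sin\varphi]$, and by symmetry it is at most $\pi/\sin\psi$. That suffices for $\psi\le\pi/2$. For $\psi>\pi/2$, the integrand vanishes unless $|x\cdot(e_0-e_\psi)|\le\varphi+2h$. This strip has area $O(\varphi)$, so the integral is $O(1)$.

For (c), the intersection $E_\varphi\cap E_\psi$ contains the ellipse with semiaxes $\sqrt2\cos(\psi/2)$ and $\sqrt2\sin(\varphi/2)$. Thus
$$\langle K_\varphi,K_\psi\rangle\ge\frac\pi{2\cos(\varphi/2)\sin(\psi/2)}\ge\frac\pi\psi .$$
The first inequality in (c) follows from (A.1) and
$$\langle\Gamma_\varphi,\Gamma_\psi\rangle=\langle K_\varphi,K_\psi\rangle-\langle K_\varphi-\Gamma_\varphi,K_\psi-\Gamma_\psi\rangle.$$
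The second follows by expanding $\|K_\varphi-K_\psi\|_F^2$.

For (d), sum over the pixel groups $I$:
$$\operatorname{tr}(P_w\Gamma_\varphi)=\sum_I|I|^{-1}\operatorname{area}\{x\in\mathbb D:\ x\cdot e_0\in I,\ x\cdot e_\varphi\in I\}.$$
This gives the bounds on $k_w$ and $0\le\rho_w\le1$. If the two coordinates of $x$ lie in different groups, then $x\cdot e_0$ is within $\varphi$ of a group endpoint. Such points have area $O(\varphi/w)$. If they lie in the same group, then $|x\cdot(e_0-e_\varphi)|\le3w$. Such points have area $O(w/\varphi)$. ∎

### Proof of Lemma 2.2

Enlarge each arc to one with endpoints on a grid of mesh $O(1/n)$. There are $O(n^2)$ such arcs. By Chernoff's bound, the first condition fails for a given arc with probability at most $e^{-cL^{3/2}}$. With $k=\lceil20L/\log L\rceil$, the second fails with probability at most $(e\sqrt L/k)^k=n^{-10+o(1)}$. A union bound proves the first assertion.

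Cut $(0,L^2/n]$ into intervals of length $\sqrt L/n$. The points there contribute at most
$$\frac{CL}{\log L}\Big(n+\sum_{1\le k\le L^2}\frac n{k\sqrt L}\Big)=o(nL).$$
For every $\varphi$, at most $(1+L^{-1/4})n\varphi/\pi$ of the remaining points lie in $(0,\varphi]$. Since $g$ is nonincreasing, they contribute at most $(1+L^{-1/4})(n/\pi)\int g$. Finally, $\int g=O(L)$. ∎
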